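\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A first-step proof of the saddle point theorem for partially observable semi-Markov stopping games with first-passage risk probability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Bhabak, Bose, Pal and Saha on partially observable zero-sum semi-Markov stopping games under the first-passage risk probability criterion. The model has Borel state spaces, finite action sets and a transition density. If the target set is reached almost surely under all strategies, then the limit of value iteration is the value of the game, and the strategies read off from this limit form a saddle point. The proof is one induction based on the first transition. It needs no martingale argument, no multi-stage filtering theorem and no non-explosion assumption. The same induction shows that the dynamic programming equation has a unique $[0,1]$-valued Borel solution if the target is reached almost surely from every initial law of the hidden state. If this is assumed for only one initial law, the solutions agree at the initial positions of the game, and an example shows that they can differ elsewhere.
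\end{abstract}

\section{Introduction}

In a zero-sum game with a risk probability criterion, the players compete over the probability that the total payment stays within a given budget. In the game considered here, they control a semi-Markov process of which they see only one component. Either player may stop at a decision epoch, and the game also ends when the observed component enters a target set. The payments depend on the hidden component, so the remaining budget is hidden as well.

Games with both control and stopping were studied by Ghosh and Rao \cite{GR}. The first-passage probability criterion was treated for fully observed games in \cite{HGP,BPS}. Under partial observation, B\"auerle and Rieder \cite{BR} filter the hidden state jointly with the accumulated cost. Filters of this kind are used for risk probability games in \cite{WC1,WC2,WXY}, and for finite-horizon stopping games in \cite{ZXL}. The present model is due to Bhabak, Bose, Pal and Saha \cite{BBPS}, whose Theorem~3.1 gives the value and a saddle point. Theirs is the only proof of it that we know. It imports from \cite{WC1} the theorem that the filter is the conditional law of the hidden variables at every epoch. It then telescopes martingale-type inequalities up to the end of the game, and finally converts the stopped terms back into probabilities of payment events. Wen, Guo, Guo and Zheng \cite{WGGZ} give a concise supermartingale argument of the same type for a fully observed discrete-time game with countably many states.

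We look at the beginning of the play instead of its end. After one transition, the players face the same game with a new observed state and a new prior. As a result, the payoff and the probability of not yet having reached the target obey the same linear recursion (Proposition~\ref{prop:step}). Suppose that a player follows a solution $u$ of the dynamic programming equation. Induction on $n$ shows that this player secures $u$, up to the probability that the target is not reached within $n$ transitions (Lemma~\ref{lem:comp}). Letting $n\to\infty$ proves the theorem when the target is reached almost surely. These two steps replace Proposition~2.1 and Lemmas~3.3--3.5 of \cite{BBPS}, together with the imported filtering theorem. Bayes' rule is used for one transition only, and the non-explosion condition \cite[Assumption~2.1]{BBPS} is not used at all. Apart from standard measure theory and measurable selection, the only outside result needed is the minimax theorem for matrices.

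The operator, the value iteration and the equilibrium strategies below are those of \cite{BBPS}. Bounding an error by the probability that play is still going on is an idea of Shapley \cite{Sh}, and so is our use of the Lipschitz continuity of the value of a matrix game. Linearity of the payoff in the prior is familiar from Smallwood and Sondik \cite{SS}. First-step recursions are standard for probability criteria. The closest one we know is \cite[Lemma~1]{WXY}, for Markov policies in a finite-horizon game without stopping. Our contribution is to apply such a recursion to arbitrary history-dependent strategies and stopping times, and to observe that it then carries the whole verification.

One clause of \cite[Theorem~3.1]{BBPS} needs care. Uniqueness of the solution on the whole belief space holds if the first-passage assumption is understood to hold for every initial law of the hidden state. If it is assumed for a single initial law, uniqueness holds at the initial positions of the game, which are the points treated by the argument in \cite{BBPS}, but it can fail elsewhere. We prove both uniqueness statements and give a counterexample to the stronger reading.

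Section~2 describes the game and derives the first-step recursion. Section~3 states and proves the theorem.

\section{Game Model}

We write $\cP(E)$ for the probability measures on a Borel space $E$, with the weak topology. The model of \cite{BBPS}, with the usual measurability conventions made explicit, has the following components.
\begin{itemize}
\item Borel spaces $X$ and $Y$ of observed and hidden states, a Borel target set $D\subset X$, and an initial law $Q_0\in\cP(Y)$.
\item Borel action spaces $A$ and $B$, and nonempty finite sets $A(x)\subset A$ and $B(x)\subset B$ of actions for Players 1 and 2. The maps $x\mapsto A(x)$ and $x\mapsto B(x)$ have Borel graphs.
\item A semi-Markov kernel, giving the joint law of the sojourn time and the next state,
\[
Q(d\theta,dx',dy'\mid x,y,a,b)=q(\theta,x',y'\mid x,y,a,b)\,d\theta\,\xi_X(dx')\,\xi_Y(dy').
\]
Here $q$ is Borel and the measures $\xi_X,\xi_Y$ are $\sigma$-finite.
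\item A reward rate $r(x,y,a,b)$ and terminal rewards $\zeta_1(x,y),\zeta_2(x,y)$, all non-negative, Borel and possibly unbounded, and a discount rate $\alpha>0$. A sojourn of length $\theta$ pays
\[
R(x,y,a,b,\theta):=r(x,y,a,b)(1-e^{-\alpha\theta})/\alpha .
\]
\end{itemize}

At epoch $n$ the state is $(X_n,Y_n)$ and the players independently choose actions $A_n$ and $B_n$. Then $(\Theta_{n+1},X_{n+1},Y_{n+1})$ is drawn from $Q$. Put $T_n:=\Theta_1+\dots+\Theta_n$ and $R_n:=R(X_n,Y_n,A_n,B_n,\Theta_{n+1})$. The remaining budget evolves by
\begin{equation}\label{eq:budget}
\Lambda_{n+1}=(\Lambda_n-R_n)e^{\alpha\Theta_{n+1}}.
\end{equation}
The pair $Z_n:=(Y_n,\Lambda_n)$, with values in $Z:=Y\times\RR$, is hidden. The players see $X_0$ and the observations $O_{n+1}:=(A_n,B_n,\Theta_{n+1},X_{n+1})$. The observed history at epoch $n$ is $H_n:=(X_0,O_1,\dots,O_n)$.

\medskip
\noindent\textbf{Strategies:} A strategy of Player $k$ is a pair $s_k=(\pi^k,\tau_k)$. Here $\pi^k$ is a sequence of Borel stochastic kernels $\pi^k_n(\cdot\mid h_n)$ concentrated on the admissible actions, and $\tau_k\in\{0,1,\dots,\infty\}$ satisfies $\{\tau_k=n\}\in\sigma(H_n)$ for all finite $n$. For $s=(s_1,s_2)$, the Ionescu Tulcea construction gives the law $\PP^s_{x,z}$ of the infinite play started at $X_0=x$, $Z_0=z$. The stopping times affect the payment but not this law. For $\eta\in\cP(Z)$ let
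\begin{equation}\label{eq:mix}
\PP^s_{x,\eta}:=\int_Z\PP^s_{x,z}\,\eta(dz),
\end{equation}
and let $\EE^s_{x,\eta}$ be the corresponding expectation.

\medskip
\noindent\textbf{Risk probability criterion:} Let $\tau_D:=\inf\{n\ge0:X_n\in D\}$. The game ends at epoch $\tau:=\tau_1\wedge\tau_2\wedge\tau_D$, and Player 1 receives in total
\[
C^s:=\sum_{0\le n<\tau}e^{-\alpha T_n}R_n
+I_{\{\tau<\tau_D\}}\,e^{-\alpha T_\tau}\Big(\zeta_1(X_\tau,Y_\tau)I_{\{\tau_1\le\tau_2\}}+\zeta_2(X_\tau,Y_\tau)I_{\{\tau_2<\tau_1\}}\Big).
\]
In the game started at $(x,\eta)$, Player 1 minimizes and Player 2 maximizes
\[
J^s(x,\eta):=\PP^s_{x,\eta}(C^s\le\Lambda_0).
\]
The criterion $\mathbb{J}_\alpha(x,\lambda,\pi^1,\tau_1,\pi^2,\tau_2)$ of \cite{BBPS} is $J^s(x,Q_0\otimes\delta_\lambda)$. We shall also use
\[
p^s_n(x,\eta):=\PP^s_{x,\eta}(\tau_D>n).
\]
Put $\zeta_0:=0$ and
\[
L_k(x,\eta):=\eta\{(y,\ell):\zeta_k(x,y)\le\ell\},\qquad k=0,1,2.
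\]
Whether the game ends at epoch $0$ is determined by $x$ and $s$. If it does, then
\begin{equation}\label{eq:end}
J^s(x,\eta)=
\begin{cases}
L_0(x,\eta)&\text{if }x\in D,\\
L_1(x,\eta)&\text{if }x\in D^c\text{ and }\tau_1=0,\\
L_2(x,\eta)&\text{if }x\in D^c\text{ and }\tau_2=0<\tau_1.
\end{cases}
\end{equation}

\medskip
\noindent\textbf{Value and saddle point equilibrium:} The game started at $(x,\eta)$ has a value if $\inf_{s_1}\sup_{s_2}J^s(x,\eta)=\sup_{s_2}\inf_{s_1}J^s(x,\eta)$. A pair $(s_1^*,s_2^*)$ is a saddle point equilibrium of this game if, for all $s_1$ and $s_2$,
\[
J^{(s_1^*,s_2)}(x,\eta)\le J^{(s_1^*,s_2^*)}(x,\eta)\le J^{(s_1,s_2^*)}(x,\eta).
\]

\subsection{Filtering and the first transition}

For $(x,\eta)\in X\times\cP(Z)$ and an observation $o=(a,b,\theta,x')$ with $a\in A(x)$, $b\in B(x)$, define a measure on $Z$ by
\[
\beta(G\mid x,\eta,o):=\int_Z\int_Y I_G\big(y',(\ell-R(x,y,a,b,\theta))e^{\alpha\theta}\big)\,q(\theta,x',y'\mid x,y,a,b)\,\xi_Y(dy')\,\eta(dy,d\ell).
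\]
Let $g(x,\eta,o)$ be its total mass. Define the update $\Psi(x,\eta,o)\in\cP(Z)$ to be $\beta/g$ if $0<g<\infty$, and $\eta$ otherwise. The maps $g$, $\Psi$ and $L_k$ are Borel, because integration against a Borel kernel preserves measurability. For fixed $x,\eta,a,b$, Tonelli's theorem gives $\int g\,d\theta\,\xi_X(dx')=1$. Hence $g$ is finite almost everywhere, and
\begin{equation}\label{eq:bayes}
\beta=g\,\Psi\qquad\text{for }d\theta\,\xi_X(dx')\text{-almost every }(\theta,x').
\end{equation}
The filter started at $\eta$ is
\begin{equation}\label{eq:filter}
\eta_0:=\eta,\qquad \eta_{n+1}:=\Psi(X_n,\eta_n,O_{n+1}).
\end{equation}
Each $\eta_n$ is a Borel function of $H_n$. We use this sequence only to define strategies.

Now fix $(x,\eta)$ and a pair $s$ for which the game does not end at epoch $0$. Write $\mu:=\pi^1_0(\cdot\mid x)$, $\nu:=\pi^2_0(\cdot\mid x)$ and $\Psi_o:=\Psi(x,\eta,o)$, and define the probability measure
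\begin{equation}\label{eq:m}
m(do):=\mu(da)\,\nu(db)\,g(x,\eta,o)\,d\theta\,\xi_X(dx').
\end{equation}
The \emph{continuation} $s^o$ of $s$ after $o=(a,b,\theta,x')$ is the following pair of strategies for plays that start at $x'$:
\begin{align*}
\pi^{k,o}_n(\cdot\mid x',o_1,\dots,o_n)&:=\pi^k_{n+1}(\cdot\mid x,o,o_1,\dots,o_n),\\
\tau^o_k(x',o_1,o_2,\dots)&:=\tau_k(x,o,o_1,o_2,\dots)-1.
\end{align*}
These kernels and stopping times are jointly Borel in $o$ and their other arguments.

\begin{prop}\label{prop:step}
If the game does not end at epoch $0$, then for every $n\ge0$,
\[
J^s(x,\eta)=\int J^{s^o}(x',\Psi_o)\,m(do),\qquad
p^s_{n+1}(x,\eta)=\int p^{s^o}_n(x',\Psi_o)\,m(do).
\]
\end{prop}

\begin{proof}
By \eqref{eq:budget}, the definition of $\beta$ and \eqref{eq:bayes}, the law of $(O_1,Z_1)$ under $\PP^s_{x,\eta}$ is
\[
\mu(da)\,\nu(db)\,d\theta\,\xi_X(dx')\,\beta(dz'\mid x,\eta,o)=m(do)\,\Psi_o(dz').
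\]
Let $\omega'$ be the play from epoch $1$ onwards. Given $(Z_0,O_1,Z_1)=(z,o,z')$, it is generated by the kernels that define $\PP^{s^o}_{x',z'}$. This law does not involve $z$ and is Borel in $(o,z')$. Integrating out $z'$ by \eqref{eq:mix}, we get for every non-negative Borel function $F$
\begin{equation}\label{eq:restart}
\EE^s_{x,\eta}\big[F(O_1,\omega')\big]=\int\EE^{s^o}_{x',\Psi_o}\big[F(o,\cdot)\big]\,m(do).
\end{equation}
Since $\tau\ge1$, we have $C^s=R_0+e^{-\alpha\Theta_1}C'$, where $C'$ is the total payment along $\omega'$ under $s^{O_1}$. By \eqref{eq:budget},
\[
C^s\le\Lambda_0\iff C'\le\Lambda_1,
\]
and $\Lambda_1$ is the initial budget of $\omega'$. Also $\tau_D=1+\tau_D(\omega')$. The two identities are therefore \eqref{eq:restart} with $F(o,\cdot)$ the indicator of $\{C^{s^o}\le\Lambda_0\}$ and of $\{\tau_D>n\}$, respectively.
\end{proof}

\section{Existence of the value and of a saddle point equilibrium}

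Let $\cM$ be the set of Borel functions $u:D^c\times\cP(Z)\to[0,1]$. We always extend $u\in\cM$ to $X\times\cP(Z)$ by setting $u:=L_0$ on $D\times\cP(Z)$. For $a\in A(x)$ and $b\in B(x)$, and with $o=(a,b,\theta,x')$, put
\begin{equation}\label{eq:Sab}
S_{a,b}u(x,\eta):=\int_{[0,\infty)\times X}u\big(x',\Psi(x,\eta,o)\big)\,g(x,\eta,o)\,d\theta\,\xi_X(dx').
\end{equation}
By \eqref{eq:bayes}, the part of this integral over $x'\in D$ equals
\[
\int_Z\int_{[0,\infty)} I_{\{R(x,y,a,b,\theta)\le\ell\}}\,Q(d\theta,D\times Y\mid x,y,a,b)\,\eta(dy,d\ell),
\]
so $S_{a,b}$ is the operator used in \cite{BBPS}.

Let $Su(x,\eta)$ be the value of the finite matrix game $(S_{a,b}u(x,\eta))_{a,b}$, in which Player 1 minimizes. By the minimax theorem there are $\phi_u(x,\eta)\in\cP(A(x))$ and $\psi_u(x,\eta)\in\cP(B(x))$ such that, at $(x,\eta)$ and for all mixed actions $\mu,\nu$,
\begin{equation}\label{eq:minimax}
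\sum_{a,b}\phi_u(a)\nu(b)\,S_{a,b}u\;\le\;Su\;\le\;\sum_{a,b}\mu(a)\psi_u(b)\,S_{a,b}u .
\end{equation}

\begin{rem}\label{rem:meas}
The function $Su$ is Borel, and $\phi_u,\psi_u$ can be chosen Borel. Indeed, a Borel subset of a product of Borel spaces with countable sections is a countable union of Borel graphs (Lusin--Novikov, \cite[Theorem~18.10]{Ke}). So $X$ splits into countably many Borel sets on which $A(x)$ and $B(x)$ have constant sizes and Borel enumerations. On each of them, $M=(S_{a,b}u)$ is a Borel function of $(x,\eta)$ with values in a fixed space of matrices. The value of a matrix game is $1$-Lipschitz in the maximum norm, so $Su$ is Borel. Next, a continuous function on the product of a metric space and a compact metric space has a minimizer in the second variable that is a Borel function of the first \cite[Proposition~7.33]{BS}. Apply this to $(M,\mu)\mapsto\max_b\sum_a\mu(a)M_{ab}$ and to $(M,\nu)\mapsto-\min_a\sum_bM_{ab}\nu(b)$. In what follows, $\phi_u$ and $\psi_u$ are any Borel choices satisfying \eqref{eq:minimax}.
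\end{rem}

Define $T:\cM\to\cM$ by
\[
Tu:=\min\{L_1,\max\{L_2,Su\}\}\qquad\text{on }D^c\times\cP(Z).
\]
At each point of $D^c\times\cP(Z)$, the inequalities $u\ge Tu$ and $u\le Tu$ say, respectively,
\begin{align}
&\text{if }u<L_1,\text{ then }u\ge L_2\text{ and }u\ge Su;\label{eq:super}\\
&u\le L_1,\text{ and if }u>L_2,\text{ then }u\le Su.\label{eq:sub}
\end{align}
These are the inequalities with bilateral constraints of \cite{BBPS}, regrouped. Thus the solutions of that system are exactly the fixed points of $T$.

\begin{lem}\label{lem:fix}
The sequence $T^nL_1$ decreases pointwise to a fixed point $u^*\in\cM$ of $T$.
\end{lem}

\begin{proof}
The operator $T$ is monotone and $TL_1\le L_1$, so $T^nL_1$ decreases to some $u^*\in\cM$. If $v_n\to v$ pointwise in $\cM$, then $S_{a,b}v_n\to S_{a,b}v$ by dominated convergence. Since the value of a matrix game is continuous in the entries, $Tv_n\to Tv$ pointwise. Taking $v_n=T^nL_1$ gives $Tu^*=u^*$.
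\end{proof}

For a fixed point $u$ and $\eta\in\cP(Z)$, let $(\eta_n)$ be the filter started at $\eta$. Define strategies $s^u_k(\eta)=(\pi^k,\tau_k)$, $k=1,2$, by
\begin{equation}\label{eq:strat}
\begin{aligned}
\pi^1_n(\cdot\mid H_n)&:=\phi_u(X_n,\eta_n),&\qquad\tau_1&:=\inf\{n\ge0:u(X_n,\eta_n)\ge L_1(X_n,\eta_n)\},\\
\pi^2_n(\cdot\mid H_n)&:=\psi_u(X_n,\eta_n),&\tau_2&:=\inf\{n\ge0:u(X_n,\eta_n)\le L_2(X_n,\eta_n)\}.
\end{aligned}
\end{equation}
What these rules prescribe from epoch $\tau_D$ on does not affect the payoff. For $u=u^*$ and $\eta=Q_0\otimes\delta_\lambda$ they are the strategies $({\pi^*}^k,\tau^*_k)$ of \cite{BBPS}. As there, they depend on $\lambda$ through $\eta_0$.

The only assumption we add to the model is \cite[Assumption~3.1]{BBPS}.

\begin{assumption}\label{ass}
For all $x\in D^c$, $\lambda\in\RR$ and all strategy pairs $s$, we have $\PP^s_{x,Q_0\otimes\delta_\lambda}(\tau_D<\infty)=1$.
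\end{assumption}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $x\in D^c$, and let $\eta=Q_0\otimes\delta_\lambda$ with $\lambda\in\RR$ or, more generally, let $\eta\in\cP(Z)$ have a $Y$-marginal that is absolutely continuous with respect to $Q_0$.
\begin{enumerate}
\item[(a)] The game started at $(x,\eta)$ has value $u^*(x,\eta)$, and $(s_1^{u^*}(\eta),s_2^{u^*}(\eta))$ is a saddle point equilibrium.
\item[(b)] Every fixed point $u\in\cM$ of $T$ satisfies $u(x,\eta)=u^*(x,\eta)$.
\item[(c)] If Assumption~\ref{ass} holds for every $Q_0\in\cP(Y)$, then $u^*$ is the unique fixed point of $T$ in $\cM$.
\end{enumerate}
\end{thm}

The theorem follows from one estimate, which does not require Assumption~\ref{ass}.

\begin{lem}\label{lem:comp}
Let $u\in\cM$ be a fixed point of $T$. For all $n\ge0$, all $(x,\eta)\in X\times\cP(Z)$ and all strategy pairs $s=(s_1,s_2)$:
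\begin{enumerate}
\item[(a)] if $s_1=s^u_1(\eta)$, then $J^s(x,\eta)-u(x,\eta)\le p^s_n(x,\eta)$;
\item[(b)] if $s_2=s^u_2(\eta)$, then $u(x,\eta)-J^s(x,\eta)\le p^s_n(x,\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Functions written without arguments are evaluated at $(x,\eta)$. If the game ends at epoch $0$, the left-hand sides are non-positive, as the three cases of \eqref{eq:end} show.
\begin{itemize}
\item If $x\in D$, then $J^s=L_0=u$.
\item If $x\in D^c$ and $\tau_1=0$, then $J^s=L_1$. In (a), $L_1\le u$ by \eqref{eq:strat}. In (b), $L_1\ge u$ by \eqref{eq:sub}.
\item If $x\in D^c$ and $\tau_2=0<\tau_1$, then $J^s=L_2$. In (a), Player 1 has not stopped, so $u<L_1$, and $L_2\le u$ by \eqref{eq:super}. In (b), $L_2\ge u$ by \eqref{eq:strat}.
\end{itemize}

We now use induction on $n$, for all $(x,\eta)$ and $s$ at once. By the above, at each stage we may suppose that the game does not end at epoch $0$. Then $x\in D^c$ and $p^s_0=1$, which settles $n=0$. Assume that the lemma holds for $n$. By \eqref{eq:filter} and \eqref{eq:strat}, if $s_k=s^u_k(\eta)$, then its continuation after $o$ is $s^u_k(\Psi_o)$. So the induction hypothesis applies to $s^o$ at $(x',\Psi_o)$, for every $o$.

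(a) Player 1 has not stopped, so $u<L_1$, and the first mixed action is $\mu=\phi_u$. By \eqref{eq:super}, \eqref{eq:minimax} and the definitions \eqref{eq:m} and \eqref{eq:Sab},
\[
u\;\ge\;Su\;\ge\;\sum_{a,b}\mu(a)\nu(b)\,S_{a,b}u\;=\;\int u(x',\Psi_o)\,m(do).
\]
Proposition~\ref{prop:step} and the induction hypothesis now give
\[
J^s-u\;\le\;\int\big(J^{s^o}-u\big)(x',\Psi_o)\,m(do)\;\le\;\int p^{s^o}_n(x',\Psi_o)\,m(do)\;=\;p^s_{n+1}.
\]

(b) Player 2 has not stopped, so $u>L_2$, and $\nu=\psi_u$. By \eqref{eq:sub} and \eqref{eq:minimax}, we have $u\le Su\le\int u(x',\Psi_o)\,m(do)$. Hence
\[
u-J^s\;\le\;\int\big(u-J^{s^o}\big)(x',\Psi_o)\,m(do)\;\le\;\int p^{s^o}_n(x',\Psi_o)\,m(do)\;=\;p^s_{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For a fixed pair $s$, the probability $\PP^s_{x,(y,\ell)}(\tau_D=\infty)$ does not depend on $\ell$, because the budget enters neither $Q$ nor the observed history. By Assumption~\ref{ass}, it vanishes for $Q_0$-almost every $y$. Hence $p^s_n(x,\eta)\to0$ for every $s$.

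Let $u$ be any fixed point of $T$. Letting $n\to\infty$ in Lemma~\ref{lem:comp} gives
\[
J^{(s^u_1(\eta),\,s_2)}(x,\eta)\;\le\;u(x,\eta)\;\le\;J^{(s_1,\,s^u_2(\eta))}(x,\eta)\qquad\text{for all }s_1,s_2 .
\]
Thus $(s^u_1(\eta),s^u_2(\eta))$ has payoff $u(x,\eta)$ and is a saddle point, and $u(x,\eta)$ is the value. By Lemma~\ref{lem:fix} we may take $u=u^*$, which proves (a). The value does not depend on $u$, which proves (b). For (c), apply (b) to an arbitrary $\eta$, with $Q_0$ its $Y$-marginal.
\end{proof}

\begin{rem}
The sufficient condition for Assumption~\ref{ass} given in \cite{BBPS} is that every transition from $D^c\times Y$ enters $D\times Y$ with probability at least some $\gamma>0$. It implies $p^s_n\le(1-\gamma)^n$ for every prior, so part (c) applies under that condition.
\end{rem}

Finally, the hypothesis of (c) cannot be reduced to a single $Q_0$.

\begin{example}
Let $X=Y=\{0,1\}$ with counting measures, $D=\{1\}$ and $Q_0=\delta_1$. Give each player one action, and put
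\[
q(\theta,x',y'\mid x,y,a,b)=e^{-\theta}I_{\{x'=y'=y\}},\qquad r=0,\qquad\zeta_1=0,\qquad\zeta_2=1.
\]
Under $Q_0$ we have $X_1\in D$ almost surely, so Assumption~\ref{ass} holds. The sojourn times are exponential with mean $1$, so the non-explosion condition of \cite{BBPS} holds too. Let $\bar\eta:=\delta_{(0,0)}$. At $(0,\bar\eta)$ we have $L_1=1$ and $L_2=0$, and almost surely the next observed state is $0$ and the update is $\bar\eta$. Hence $Tu(0,\bar\eta)=u(0,\bar\eta)$ for every $u\in\cM$, and in particular $u^*(0,\bar\eta)=1$. The sequence $T^n0$ increases, and its limit is a fixed point by the proof of Lemma~\ref{lem:fix}. This limit vanishes at $(0,\bar\eta)$, so it differs from $u^*$.
\end{example}

\end{document}
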